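# The Sparsest Gabor Representation of Short Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pulse of duration $W$ and essential bandwidth $\Omega$ has about $D=W\Omega$ degrees of freedom. We ask how many Gabor coefficients it occupies when the frame is chosen before the position and the carrier of the pulse are known. We determine the excess over $D$ up to constant factors, optimizing over all windows and lattices. For tight frames and accuracy $\epsilon$, the answer is $D+\Theta(D^{2/3}\log^{1/3}(1/\epsilon))$. If the ratio of the frame bounds may be as large as a fixed number greater than one, the answer becomes $D+\Theta(D^{2/3}+\sqrt{D\log(1/\epsilon)})$. A single formula describes the transition. Compactly supported windows attain these bounds. The exponent $2/3$ is caused by the Gabor structure, since for real signals a Wilson basis achieves $1/2$.

## I. Introduction

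Signals confined to a time interval of length $W$, and essentially to a band of width $\Omega$, form a set of approximate dimension $D=W\Omega$. When the interval and the band are known, $D+O(\log D)$ prolate spheroidal functions describe such signals to fixed accuracy [2], [3]. When they are unknown, one representation has to serve all positions at once.

Matusiak and Eldar [1] use a Gabor frame for this purpose. A pulse excites a block of Gabor coefficients, and their sampling system recovers the excited blocks from a few mixtures. The number of samples is governed by the size of a block. Their window is as long as the pulse, which gives blocks of about $2\mu^{-1}(\Omega+B)W$ coefficients. Here $1/\mu$ is the redundancy of the frame and $B$ is the essential bandwidth of the window. They point out that time samples can be traded against frequency samples, and that some redundancy is needed because Gabor bases are poorly localized.

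In this paper we ask how small the block can be for the best frame. Two losses compete. Redundancy $1+\delta$ wastes $\delta D$ coefficients inside the block. On the other hand, we show that a well conditioned frame of this redundancy spreads some signals over a margin of width $\delta^{-1/2}$ around the block, which costs $\sqrt{D/\delta}$ coefficients. The losses balance at $\delta=D^{-1/3}$, where both equal $D^{2/3}$. We prove that no window, lattice or shape of block does better, and we find the dependence on the accuracy and on the tightness of the frame.

Section II states the problem and the main theorem. Section III constructs optimal frames, and Section IV proves the lower bound. Section V treats several pulses and bands, and Section VI discusses related work. The longer proofs are in the appendices.

## II. Problem Formulation and Main Results

### A. Notation

We write $\widehat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$, and $\pi(z)f(t)=e^{2\pi i\omega t}f(t-x)$ for $z=(x,\omega)$. Unmarked norms are Hilbert space norms or operator norms. For a lattice $\Lambda\subset\mathbb R^2$ of covolume $\mu$ and a window $g\in L_2(\mathbb R)$, the analysis operator is
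$$U_gf=(\langle f,\pi(\lambda)g\rangle)_{\lambda\in\Lambda}.$$
The system $\mathcal G(g,\Lambda)$ is a frame if $A_1\|f\|^2\le\|U_gf\|^2\le A_2\|f\|^2$ with optimal constants $0<A_1\le A_2<\infty$. In that case $\mu\le1$ [5]. We call the frame *$\eta$-tight* if $A_1\ge(1-\eta)A_2$. The positive constants $c,C$ may change from line to line.

### B. Problem Formulation

A *cell* is a product $I\times J$ of intervals with $|I|=W$ and $|J|=\Omega$. A set $\Gamma\subset\Lambda$ *resolves* the cell if every $f$ supported in $I$ satisfies
$$\|1_{\Gamma^c}U_gf\|\le\sqrt{A_2}\,\big(\|\widehat f\,1_{J^c}\|+\epsilon\|f\|\big).\tag{1}$$
If $f$ is $\epsilon_\Omega$-bandlimited to $J$, the bracket is at most $(\epsilon_\Omega+\epsilon)\|f\|$, as in [1, Theorem III.1]. The set $\Gamma$ may depend on the cell in any way, but not on the signal.

Let $s(g,\Lambda)$ be the least $s$ such that every cell is resolved by at most $s$ indices. By periodicity, only the positions in one fundamental domain of $\Lambda$ matter. We wish to find
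$$s_\eta=\min\{s(g,\Lambda):\ \mathcal G(g,\Lambda)\text{ is an $\eta$-tight frame}\}.$$

### C. Main Results

Put
$$L=\log\frac1\epsilon,\qquad L_\eta=1+\log\frac1{\max(\epsilon,\eta)},\qquad \mathcal E=D^{2/3}L_\eta^{1/3}+\sqrt{DL}.$$

**Theorem II.1.** *Fix $\eta_0<1$. There are $\epsilon_0,c,C>0$, depending only on $\eta_0$, such that for $0\le\eta\le\eta_0$, $0<\epsilon\le\epsilon_0$ and $D\ge CL$,*
$$D+c\,\mathcal E\le s_\eta\le D+C\,\mathcal E.$$
*The upper bound is attained by a compactly supported window on a lattice $a\mathbb Z\times b\mathbb Z$. For $\eta=0$ the window can be taken smooth and supported on an interval of length $1/b$.*

The lower bound assumes no smoothness or decay of the window. It remains true if the worst cell is replaced by the average over positions, or if (1) is replaced by an error bound for the truncated Gabor series (Section IV-A).

The proof also determines the optimal redundancy. For large $D/L$, every tight frame with $s(g,\Lambda)=D+O(\mathcal E)$ satisfies
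$$1-\mu\asymp(L/D)^{1/3}.\tag{2}$$

| Representation | Adapted to the cell | Coefficients per cell |
|---|---|---|
| Prolate functions [2], [3] | yes | $D+O(\log D)$ |
| Wilson basis, real signals (Section V) | no | $D+O(D^{1/2})$ |
| Gabor frame of [1] | no | $\approx2\mu^{-1}(D+BW)$ |
| Best $\eta$-tight Gabor frame | no | $D+\Theta(D^{2/3})$ |

*Table I. Comparison at fixed accuracy.*

## III. Gabor Windows

In this section we prove the upper bound. Let $0<\delta\le1/2$, $\alpha>0$, $a=(1-\delta)\alpha$ and $b=1/\alpha$. Put $\|h\|_*=\alpha^{-1/2}\|U_h\|$. This norm is unchanged by modulation of $h$.

If $h$ is supported on an interval of length $\alpha$, then [6]
$$\|U_hf\|^2=\alpha\int|f(t)|^2\sum_k|h(t-ak)|^2dt.$$
At most two terms overlap almost everywhere. Hence, for general $h$,
$$\|h\|_*\le\sqrt2\sum_{j\in\mathbb Z}\ \sup_{|t-j\alpha|\le\alpha/2}|h(t)|.\tag{3}$$

**Lemma III.1.** *Let $0<\theta<1/2$ and $B=C\log(1/\theta)/(\delta\alpha)$. There are a function $u$ bandlimited to $[-B,B]$ and a smooth $g_0$ supported in $[-\alpha/2,\alpha/2]$ such that $\sum_k|g_0(t-ak)|^2=1$ and*
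$$\|\psi u-g_0\|_*\le\theta$$
*whenever $0\le\psi\le1$ and $\psi=1$ on $[-\alpha/2,\alpha/2]$.*

*Proof.* Let $\kappa$ be the probability density proportional to $(\sin(t/t_0)/(t/t_0))^{2n}$, where $t_0=\delta\alpha/32$ and $n\ge2$. The normalizing factor is at most $C\sqrt n/t_0$. The function $w=1_{[-a/2,a/2]}*\kappa$ is integrable and satisfies $\sum_kw(t-ak)=1$.

An entire function of exponential type $2\sigma$ that is bounded and nonnegative on $\mathbb R$ equals $|u|^2$ there, for some $u$ of type $\sigma$. This is the Fejér–Riesz–Akhiezer theorem [7, §7.5]. Thus $w=|u|^2$, where $|u|\le1$ and $u$ is bandlimited to $|\omega|\le n/(2\pi t_0)$.

Outside $I_1=\{|t|\le\alpha/2-\delta\alpha/4\}$ we have $|t|\ge3\alpha/8$ and $|t|-a/2\ge\delta|t|/2$. Therefore
$$w(t)\le C(16|t|/\alpha)^{1-2n},\qquad t\notin I_1.$$
Choose a smooth $0\le\chi\le1$ that is supported in $[-\alpha/2,\alpha/2]$ and equals one on $I_1$. The $a$-periodic function $w_0(t)=\sum_k(\chi^2w)(t-ak)$ lies between $1-C4^{-n}$ and $1$. Set $g_0=w_0^{-1/2}\chi u$. Applying (3) to
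$$\psi u-g_0=(\psi-\chi)u+(1-w_0^{-1/2})\chi u$$
gives the bound $C4^{-n}$. It remains to take $n=\lceil C\log(1/\theta)\rceil$. ∎

### A. Tight Frames

Take $\theta=\epsilon$ and $g=g_0$. The frame is tight with $A_2=\alpha$, and $\|u-g\|_*\le\epsilon$. Let
$$\Gamma=\{(ak,bl):\ \operatorname{dist}(ak,I)\le\alpha/2,\ \operatorname{dist}(bl,J)\le B\}.$$
If $f$ is supported in $I$, its coefficients vanish wherever the first condition fails. Let $f_J$ be the part of $f$ with spectrum in $J$. Then $U_uf_J$ vanishes wherever the second condition fails. The decomposition
$$U_gf=U_uf_J+U_{g-u}f_J+U_g(f-f_J)$$
proves (1). With $\alpha=\delta W$,
$$|\Gamma|\le\frac{(W+2\alpha)(\Omega+2B+b)}{1-\delta}\le D(1+C\delta)\Big(1+\frac{CL}{\delta^2D}\Big).$$
The choice $\delta=(L/D)^{1/3}$ gives $|\Gamma|\le D+CD^{2/3}L^{1/3}$. This settles the case $\eta\le\epsilon$. Note that the window is shorter than the pulse by the factor $(L/D)^{1/3}$.

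### B. Nearly Tight Frames

We use a standard cutoff. Let $n_L=\lceil L\rceil+2$. For any interval $I_0$ and any $d>0$ there is a function $0\le\psi\le1$ with
$$\psi=1\text{ on }I_0,\qquad\operatorname{supp}\psi\subset I_0+[-d,d],\qquad\int_{|\omega|>n_L/d}|\widehat\psi|\le\epsilon/4.\tag{4}$$
To obtain it, convolve the indicator of $I_0+[-d/2,d/2]$ with $n_L$ centered uniform densities of width $d/n_L$. Then $|\widehat\psi(\omega)|\le|\pi\omega|^{-1}(n_L/|\pi d\omega|)^{n_L}$.

Suppose $\eta>\epsilon$. Apply Lemma III.1 with $\theta=\eta/4$, $\delta=(L_\eta/D)^{1/3}$ and $\alpha=\delta W$. Let $g=\psi u$, where $\psi$ is given by (4) with $I_0=[-\alpha/2,\alpha/2]$ and $d=W\sqrt{L/D}$. The frame bounds lie between $\alpha(1-\theta)^2$ and $\alpha(1+\theta)^2$, so the frame is $\eta$-tight.

Write $\psi=\psi_0+\psi_1$, where $\psi_0$ contains the frequencies $|\omega|\le n_L/d$. Then $\psi_0u$ is bandlimited to $|\omega|\le B+n_L/d$, and
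$$\|\psi_1u\|_*\le\|\widehat\psi_1\|_1\|u\|_*\le\epsilon(1-\theta)\le\epsilon\|g\|_*.$$
The argument of Section III-A now gives a resolving set of size at most
$$\frac{(W+2\alpha+2d)(\Omega+2B+2n_L/d+b)}{1-\delta}\le D\big(1+C\delta+C\sqrt{L/D}\big)\le D+C\mathcal E.$$

## IV. The Minimal Number of Coefficients

### A. A Weaker Requirement

After a dilation and a normalization, we may assume that $W=\Omega=R=\sqrt D$ and $A_2=1$. Let $\square_\rho(z)$ be the square of side $\rho$ centered at $z$. We assume only that each cell $\square_R(z)=I\times J$ has a set $\Gamma_z$ of at most $s$ indices with
$$\|1_{\Gamma_z^c}U_gf\|^2\le K\big(\|f1_{I^c}\|+\|\widehat f1_{J^c}\|+\epsilon\big)\quad\text{for all }\|f\|\le1.\tag{5}$$
From now on, constants may depend on $K$ and $\eta_0$.

Applying (1) to $f1_I$ gives (5) with $K=2$. Condition (5) also covers truncated series. Indeed, if $\gamma$ is the canonical dual window, then
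$$\|1_{\Gamma^c}U_gf\|^2=\langle U_g^*U_g(f-U_\gamma^*1_\Gamma U_gf),f\rangle\le\|f-U_\gamma^*1_\Gamma U_gf\|\,\|f\|.$$
So (5) holds whenever the error of the series is at most a constant times the right side of (1). Conversely, (1) implies such an error bound, because $\|U_\gamma\|=A_1^{-1/2}$.

For fixed finite $\Gamma$, the set of $z$ satisfying (5) is closed. We can therefore choose $\Gamma_z$ measurably, with $\Gamma_{z+\lambda}=\Gamma_z+\lambda$. Define $Z=\{z:0\in\Gamma_z\}$. Then
$$\lambda\in\Gamma_z\iff z-\lambda\in Z,\qquad|Z|=\int_{\mathbb R^2/\Lambda}|\Gamma_z|\,dz\le\mu s.\tag{6}$$
The number $s$ enters the proof only through (6), so it may be taken to be the average of $|\Gamma_z|$.

Put
$$E=\max(s-D,0)+\sqrt{DL}.$$
We may assume that $E\le c_1D$ for a small constant $c_1$. Otherwise, since $D\ge CL$, we already have $s-D\ge c_1D/2\ge c\mathcal E$.

### B. Localization

A small excess forces both low redundancy and localization of the analysis operator. Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$ and $Vf(z)=\langle f,\pi(z)\varphi\rangle$. The map $V$ is an isometry into $L_2(\mathbb R^2)$.

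**Lemma IV.1.** *We have $\mu\ge1/8$, $c\le\|g\|\le1$ and*
$$1-\mu\le CE/D.\tag{7}$$
*Let $\Delta=C_1E/R$, where $C_1$ is large and $c_1$ is then taken small, so that $4\sqrt L\le\Delta\le R/8$. After a time-frequency shift of $g$,*
$$\|1_{\square_{3\Delta}(v)^c}U_gf\|^2\le C\epsilon\tag{8}$$
*for every $v\in\mathbb R^2$, whenever $f=\pi(v)\varphi$, or $f=V^*F$ with $\|F\|\le1$ and $F$ supported in $\square_\Delta(v)$.*

*Proof.* See Appendix A.

### C. Redundancy and Localization

For an operator $X$ with kernel $X(x,x')$, where each variable ranges over $\Lambda$ or $\mathbb R^2$, let $X_\zeta$ have kernel
$$e^{\zeta\cdot(x-x')}X(x,x'),\qquad\zeta\in\mathbb C^2.$$
For imaginary $\zeta$ this multiplies $X$ by unitaries on both sides. Boundedness for real $\zeta$ expresses exponential localization.

**Proposition IV.2.** *Let a Schwartz window $h$ generate a frame on $\Lambda$, and let $Q$ be the orthogonal projection onto $(\operatorname{ran}U_h)^\perp$. If $\|Q_y\|\le M$ for all $y\in\mathbb R^2$ with $|y|<Y$, then*
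$$\mu Y^2\le\pi(1-\mu)\log(1+4M^2).$$

*Proof.* See Appendix B.

The proposition cannot be applied to $g$ itself. The window may be rough, and the errors in (8) may accumulate over distant squares. We therefore pass to a truncated window on the same lattice.

**Lemma IV.3.** *There is a Schwartz window $h$ for which the hypotheses of Proposition IV.2 hold with $Y=cL_\eta/\Delta$ and $M=e^{CL_\eta}$.*

*Proof.* See Appendix C.

The second term of $\mathcal E$ comes from the ordinary uncertainty principle.

**Lemma IV.4.** *We have $s-D\ge c\sqrt{DL}$.*

*Proof.* See Appendix D.

### D. Proof of the Lower Bound

Proposition IV.2 and Lemma IV.3 give $(1-\mu)\Delta^2\ge cL_\eta$. Together with (7), this yields
$$\frac{cL_\eta D}{E^2}\le1-\mu\le\frac{CE}{D}.\tag{9}$$
Hence $E^3\ge cD^2L_\eta$, and so $E\ge c\mathcal E$. By Lemma IV.4, $s-D\ge cE$. This completes the proof of Theorem II.1. Relation (2) also follows from (9). ∎

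## V. Multipulse Essentially Multiband Signals

Now let $I$ in (1) be a union of $N$ intervals of length $W$, and let $J$ be a union of $S$ intervals of length $\Omega$. Their positions are unrestricted. Denote the resulting count by $s_{N,S}(g,\Lambda)$.

**Corollary V.1.** *Under the assumptions of Theorem II.1, the minimum of $s_{N,S}$ over $\eta$-tight frames on rectangular lattices is $NS(D+\Theta(\mathcal E))$.*

*Proof.* The constructions of Section III apply unchanged. They use at most $N$ times as many values of $k$ and $S$ times as many values of $l$.

For the converse, fix a cell $I\times J$. Let $\Gamma^{(n)}$, of size at most $s_{N,S}$, resolve $\bigcup_{i\le N}(I+nia)\times\bigcup_{j\le S}(J+njb)$. Each set $\Gamma^{(n)}-(nia,njb)$ resolves $I\times J$. Along a subsequence these sets converge pointwise to sets $\Gamma_{ij}$, which resolve $I\times J$ by Fatou's lemma. The translations move apart as $n\to\infty$, so $\sum_{i,j}|\Gamma_{ij}|\le s_{N,S}$. Thus $s_{N,S}\ge NS\,s(g,\Lambda)$. ∎

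The nominal sample count in [1], before the logarithmic factors of compressed sensing, is four times the number of significant coefficients. Our windows lower it from about $8\mu^{-1}NS(D+BW)$ to $4NS(D+O(\mathcal E))$. Corollary V.1 shows that no other $\eta$-tight frame on a rectangular lattice improves the order of the excess.

For real signals, bands come in pairs $J\cup(-J)$. Splitting a complex signal into real and imaginary parts changes only the constant in (5). The argument above, averaged over positions, then gives at least $2D+cD^{2/3}$ Gabor coefficients per pulse and pair of bands.

A Wilson basis does better. It combines the atoms $(k,l)$ and $(k,-l)$ of a tight frame with $a=\alpha/2$ and $b=1/\alpha$ into one basis element [9]. Take a dilate of a fixed smooth, even, compactly supported window. By (3), it is $\epsilon$-close to a function of bandwidth $O_\epsilon(1/\alpha)$. The count of Section III-A becomes $(2W/\alpha+O(1))(\Omega\alpha+O_\epsilon(1))$, which is $2D+O_\epsilon(\sqrt D)$ for $\alpha=W/\sqrt D$. Thus ignorance of the position does not by itself force the exponent $2/3$.

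## VI. Related Work

### A. Truncated Gabor Series

Approximation by the coefficients in an enlarged rectangle goes back to Daubechies [4]. Later work gives truncation rates for Gaussian frames [10] and perimeter estimates for Gabor multipliers [11]. In these results, as in [1], the frame is fixed. For a fixed redundant frame, the excess number of coefficients is proportional to the area. We know of no earlier determination of the optimal excess.

Palamodov [12] obtains expansions at the critical density by adjoining extra Gaussian atoms. His coefficients are not the samples of a fixed, well conditioned frame, and such re-expansions lie outside our theorem.

### B. Balian–Low Theorems and Window Design

Nitzan and Olsen [13] give lower bounds for the tails of the window of a Gabor Riesz basis. Tail bounds alone cannot give the term $D^{2/3}$. At fixed $\epsilon$, the window of a fixed orthonormal Gabor basis is $\epsilon$-concentrated on a square whose size does not depend on $D$. What matters here is localization in operator norm, as in (8).

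Gaussian frames keep their localization as $\mu\to1$, but their condition number diverges [14], so they are eventually excluded by $\eta\le\eta_0$. The better frequency response of nearly tight windows has been exploited in numerical design [15]. The factor $L_\eta^{1/3}$ measures the corresponding gain in our problem.

### C. Topological Obstructions

The charge of a Gabor projection, and the energy inequality in Appendix B, are known. We follow Dabrowski, Landi and Luef [16]. Bezrukavnikov and Kapustin [17] show that a nonzero Chern class limits the decay of a band projection, and Proposition IV.2 is an estimate of this kind in terms of the redundancy. Conjugation by exponential weights is the method of Combes and Thomas [18]. Appendix C uses the IMS localization argument from the theory of Schrödinger operators.

## VII. Conclusions

In the best well conditioned Gabor frame, a pulse of unknown position and carrier occupies $D+\Theta(D^{2/3}L_\eta^{1/3}+\sqrt{DL})$ coefficients. Among tight frames, the compactly supported family used in [1] contains frames of optimal order. Their windows are much shorter than the pulse, and their redundancy tends to one at the rate (2). We have not determined the constant in the excess, or the behavior when the condition number grows with $D$. Our windows may be complex, and we do not claim the same dependence on $\epsilon$ for real windows.

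## Appendix A: Proof of Lemma IV.1

Put $\ell=\sqrt L$ and $r=R-2\ell$. For small $c_1$ we have $s\le2D$ and $r^2\ge D/2$. Also $s-r^2\le4E$.

*Test signals.* The tails of $\varphi$ and $\widehat\varphi$ outside $[-\ell,\ell]$ have norm at most $\epsilon$. Let $F$ be supported in $\square_r(z)$. Outside the time interval of $\square_R(z)$, the function $V^*F$ agrees with the synthesis of $F$ by the tail of $\varphi$. Its norm there is at most $\epsilon\|F\|$. The same holds in frequency. Thus (5) gives
$$\|1_{\Gamma_z^c}U_gV^*F\|^2\le3K\epsilon\|F\|^2,\qquad\|1_{\Gamma_z^c}U_g\pi(v)\varphi\|^2\le3K\epsilon\quad(v\in\square_r(z)).\tag{10}$$

*A square of large mass.* Averaging the frame inequality for $\pi(v)\varphi$ over $\mathbb R^2/\Lambda$ gives $\mu A_1\le\|g\|^2\le\mu$. Let $m$ be the probability measure with density $|Vg|^2/\|g\|^2$.

Take $v=z+u$ in (10), with $u\in\square_r(0)$, and integrate over $z\in\mathbb R^2/\Lambda$. By (6), $m(Z+u)\ge1-3K\epsilon/A_1\ge1/2$. Integration over $u$ yields
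$$r^2/2\le\int_Zm(\square_r(z))\,dz\le\mu s\max_zm(\square_r(z)).$$
Hence $\mu\ge1/8$, and some square $\square^0$ of side $r$ has mass at least $1/8$.

If $z\notin Z$, apply (10) to $F=1_{\square_r(z)}Vg$. Since $(U_gV^*F)(0)=\|F\|^2$, we get $\|F\|^2\le3K\epsilon$. For small $\epsilon_0$ it follows that
$$m(\square_r(z))\ge1/160\quad\Longrightarrow\quad z\in Z.\tag{11}$$

*The shape of $Z$.* Let $m^0$ be $m$ conditioned on $\square^0$. Choose intervals $[x_1,x_2]$ and $[\omega_1,\omega_2]$ that leave mass $1/10$ on each side in the two marginals of $m^0$.

An interval of length $r$ that meets $[x_1,x_2]$ contains an endpoint of the time side of $\square^0$. The vertical strip over it therefore has $m^0$-mass at least $1/10$. For the same reason, an interval of length $r$ that contains a median frequency of this strip captures at least half of that mass. By (11),
$$\mu s\ge|Z|\ge r(r+x_2-x_1),$$
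and likewise in frequency. This proves (7), and shows that $x_2-x_1$ and $\omega_2-\omega_1$ are at most $CE/R$.

Shift $g$ so that $[x_1,x_2]\times[\omega_1,\omega_2]$ is centered at the origin. This only relabels the cells. The rectangle has $m^0$-mass at least $3/5$, so (11) shows that $Z$ contains a centered square of side $R-CE/R$. Consequently,
$$|Z\setminus\square_R(0)|\le CE.\tag{12}$$

*Averaging over cells.* Fix $v=(v_1,v_2)$, and let $Z'$ be the set of $z$ with
$$\Delta/2+\ell\le z_1+R/2-v_1\le3\Delta/2,\qquad|z_2-v_2|\le R/4.$$
Then $|Z'|\ge C_1E/4$, and $\square_\Delta(v)\subset\square_r(z)$ for all $z\in Z'$.

If $\lambda_1>v_1+3\Delta/2$, then $Z'-\lambda$ is disjoint from $\square_R(0)$. By (6) and (12), such a $\lambda$ lies in $\Gamma_z$ for at most half of the $z\in Z'$, provided that $C_1$ is large. Averaging (10) over $Z'$ bounds the energy of all these coefficients by $6K\epsilon$. The other three sides are treated in the same way, and (8) follows. ∎

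## Appendix B: Proof of Proposition IV.2

*The trace.* For $\nu\in\Lambda$ we have $U_h\pi(\nu)=R_\nu U_h$, where $R_\nu$ is translation by $\nu$ followed by multiplication by phases that do not depend on $h$. The operators commuting with all $R_\nu$ form the von Neumann algebra of twisted convolutions. It has the faithful trace $\tau(X)=X(0,0)$, and $\tau(U_hU_{h'}^*)=\langle h',h\rangle$.

We work with the elements for which $\xi\mapsto X_{i\xi}$ is smooth in norm. They are closed under products, adjoints and inverses. Multiplying the kernel by $\lambda_j-\lambda_j'$ defines a derivation $\partial_j$, with $\tau(\partial_jX)=0$ and $\partial_j(X^*)=-(\partial_jX)^*$.

*The charge.* For an orthogonal projection $p$, put $\beta_j=(\partial_jp)p=(1-p)\partial_jp$ and
$$\operatorname{ch}(p)=\tau(p[\partial_1p,\partial_2p])=\tau(\beta_2^*\beta_1-\beta_1^*\beta_2).$$
By Cauchy–Schwarz,
$$\tau(\beta_1^*\beta_1)+\tau(\beta_2^*\beta_2)\ge|\operatorname{ch}(p)|.\tag{13}$$
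The charge is constant along smooth paths of projections. Indeed, after integration by parts, its derivative is a sum of traces of products of $\dot p$, $\partial_1p$ and $\partial_2p$. Each factor is off-diagonal with respect to $p$, so these traces vanish.

We compute $\operatorname{ch}(Q)$. The canonical dual $\gamma$ of $h$ is a Schwartz function, and $\langle\gamma,h\rangle=\mu$ [19], [5]. (A general lattice is reduced to a rectangular one by a metaplectic operator.) Write $U=U_h$, $\widetilde U=U_\gamma^*$ and $P=1-Q$. Then $\widetilde UU=1$ and $U\widetilde U=P$, so $\tau(Q)=1-\mu$.

Let $t_1$ be multiplication by $t$, and let $t_2=(2\pi i)^{-1}d/dt$. Using $t_j$ as the coordinates on $L_2(\mathbb R)$ extends the derivations, with
$$\partial_jU=-U_{t_jh},\qquad\partial_j\widetilde U=U_{t_j\gamma}^*,\qquad(\partial_j\widetilde U)U=-\widetilde U\partial_jU.$$
Put $\Theta_j=P(\partial_jU)\widetilde U$. Since $QU=0$ and $\widetilde UQ=0$,
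$$\tau(Q\,\partial_1Q\,\partial_2Q)=\tau(Q\,\partial_1U\,\partial_2\widetilde U)=-\langle t_2\gamma,t_1h\rangle+\tau(\Theta_1\Theta_2).$$
The last term is symmetric in the two indices, and $[t_1,t_2]=i/2\pi$. Hence
$$|\operatorname{ch}(Q)|=\mu/2\pi.\tag{14}$$

*A subharmonic function.* The family $Q_\zeta$ is bounded on $|\operatorname{Re}\zeta|<Y$ and has holomorphic entries, so it is holomorphic in norm. For real $y$, the operator $q=Q_y$ is an idempotent, with $q^*=Q_{-y}$ and $\tau(q)=1-\mu$.

Let $p=p_y$ be the orthogonal projection onto the range of $q$. Then $pq=q$ and $qp=p$, so $\tau(p)=1-\mu$. Put $H=q+q^*-1$. Direct multiplication gives the Kerzman–Stein identities
$$H^2=1+(q-q^*)^*(q-q^*),\qquad p_y=qH^{-1},\qquad H^{-1}=p_y+p_{-y}-1.$$
In particular, $p_y$ is smooth in $y$, and $|\operatorname{ch}(p_y)|=\mu/2\pi$.

Define $\Phi(y)=\frac12\tau(\log H^2)$. Then $\Phi(0)=0$. The operator $\log H^2$ is supported on $p_y\vee p_{-y}$, which has trace at most $2(1-\mu)$. Therefore
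$$\Phi(y)\le(1-\mu)\log(1+4M^2).\tag{15}$$

Fix $j$, write $\partial=\partial_j$ and $\beta=(\partial p)p$, and let a dot denote $\partial/\partial y_j$. Since $\dot q=\partial q$, differentiating $pq=q$ in both senses gives
$$\dot pq=(1-p)\partial q=(\partial p)q.$$
Multiplying on the right by $p$, we find $\dot pp=(1-p)(\partial q)p=\beta$. Thus $\dot p=\beta+\beta^*$, while $\partial p=\beta-\beta^*$. The function $\sigma(y)=\tau(p\,\partial q)$ therefore satisfies
$$\dot\sigma=\tau(\dot p\,\partial q)+\tau(p\,\partial^2q)=\tau((\dot p-\partial p)\partial q)=2\tau(\beta^*\partial q)=2\tau(\beta^*\beta).$$
Next, $\dot H=\partial q+(\partial q)^*=-\partial(q^*)-(\partial(q^*))^*$, which has trace zero. Hence
$$\dot\Phi=\tau(H^{-1}\dot H)=\tau((p_y+p_{-y})\dot H)=2\operatorname{Re}\big(\sigma(y)-\sigma(-y)\big).$$
It follows that $\ddot\Phi(y)=4\tau(\beta^*\beta)(y)+4\tau(\beta^*\beta)(-y)$.

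Summing over $j$ and using (13) and (14), we see that the Laplacian of $\Phi$ is at least $4\mu/\pi$. So $\Phi(y)-\mu|y|^2/\pi$ is subharmonic and vanishes at the origin. This gives $\sup_{|y|<Y}\Phi\ge\mu Y^2/\pi$. Comparison with (15) completes the proof. ∎

## Appendix C: Proof of Lemma IV.3

*Truncation.* If a kernel $X(x,x')$ is multiplied by $\int e^{i\xi\cdot(x-x')}d\nu(\xi)$, the operator becomes $\int X_{i\xi}\,d\nu(\xi)$. Its norm is then at most $\|\nu\|\|X\|$, where $\|\nu\|$ is the total variation.

Let $\Psi=U_gV^*$. Fix a smooth, real, even function $\chi_0$ that equals one on $[-2,2]^2$ and is supported in $[-3,3]^2$. Put $\chi=\chi_0(\cdot/\Delta)$ and
$$\Psi'(\lambda,z)=\chi(\lambda-z)\Psi(\lambda,z).$$
Then $\Psi'V=U_h$, where $h=V^*(\chi Vg)$ is a Schwartz function.

The projection $\Pi=VV^*$ has a kernel of modulus $e^{-\pi|z-z'|^2/2}$. The multiplier bound for $\Psi'$ and Schur's test for $\Pi$ give
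$$\|\Psi'_\zeta\|\le Ce^{C\Delta|\operatorname{Re}\zeta|},\qquad\|\Pi_\zeta\|\le2e^{|\operatorname{Re}\zeta|^2},\tag{16}$$
$$\|X_{i\xi}-X\|\le C\Delta|\xi|\qquad\text{for }X=\Psi',\,\Pi.\tag{17}$$

The kernel of $(\Psi-\Psi')1_{\square_\Delta(v)}$ is $1-\chi(\lambda-z)$ times the kernel of $1_{\square_{3\Delta}(v)^c}\Psi1_{\square_\Delta(v)}$. By (8), this operator has norm at most $C\sqrt\epsilon$. If $F$ is supported in a square of side $n\Delta$, subdivision into $n^2$ squares gives
$$\|(\Psi-\Psi')F\|\le Cn\sqrt\epsilon\,\|F\|.\tag{18}$$

*The frame bounds of $h$.* Let $\rho$ be smooth and supported in $\square_{n\Delta}(0)$, with $\|\rho\|=1$ and $\|\nabla\rho\|\le C/(n\Delta)$. Write $\rho_v=\rho(\cdot-v)$. For a family of vectors $F_v$, put $[\![F_v]\!]=(\int\|F_v\|^2dv)^{1/2}$. Plancherel's theorem in $v$, together with (17), gives
$$[\![\rho_vXF-X\rho_vF]\!]\le C\Delta\|\nabla\rho\|\|F\|\le C\|F\|/n\qquad\text{for }X=\Psi',\,\Pi.$$
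Let $F=Vf$ with $\|f\|=1$. Using (18) and $\Pi F=F$, we obtain
$$\|U_hf\|=[\![\rho_v\Psi'F]\!]=[\![U_gV^*\rho_vF]\!]+O(1/n+n\sqrt\epsilon),$$
$$[\![V^*\rho_vF]\!]=[\![\Pi\rho_vF]\!]=1+O(1/n).$$
Take $n=\lceil\epsilon^{-1/4}\rceil$ and apply the frame inequality for $g$ to each $V^*\rho_vF$. This shows that $h$ generates a frame whose bounds are within $\eta'=\eta+C\epsilon^{1/4}$ of one.

*Continuation of $Q$.* For small $\epsilon_0$ we have both $\eta'\le(1+\eta_0)/2$ and $\eta'\le C\max(\epsilon,\eta)^{1/4}$. Hence $(\eta')^k\le e^{-6L_\eta}$ for an integer $k$ depending only on $K$ and $\eta_0$. Put
$$G=U_hU_h^*=\Psi'\Pi\Psi'^*,\qquad T=(1-G)^k,\qquad X=T^2-T.$$
Then $\|T-Q\|\le e^{-6L_\eta}$ and $\|X\|\le e^{-5L_\eta}$.

By (16), the families $T_\zeta$ and $X_\zeta$ are entire. Since $\Delta^2\ge16L\ge L_\eta$, both are bounded by $e^{C_2L_\eta}$ on $|\operatorname{Re}\zeta|\le L_\eta/\Delta$. For imaginary $\zeta$ we have $\|X_\zeta\|=\|X\|$. The three lines theorem therefore gives
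$$\|X_\zeta\|\le e^{-4L_\eta}<\frac18\qquad\text{for }|\operatorname{Re}\zeta|\le Y=\frac{L_\eta}{(5+C_2)\Delta}.$$
On this tube, the binomial series defines a holomorphic function
$$\tfrac12+(T_\zeta-\tfrac12)(1+4X_\zeta)^{-1/2}$$
of norm at most $e^{CL_\eta}$. Since $1+4X=(2T-1)^2$, this function equals $Q_\zeta$ for imaginary $\zeta$. By the identity theorem, its entries agree with those of $Q_\zeta$ throughout the tube. ∎

## Appendix D: Proof of Lemma IV.4

We may assume that $s-D\le\sqrt{DL}$, so that $\Delta\le C\sqrt L$. Integrating (8) for $f=\pi(v)\varphi$ over $\mathbb R^2/\Lambda$ shows that $Vg$ has energy at most $C\epsilon$ outside $\square_{3\Delta}(0)$. The marginals of $|Vg|^2$ are $|g|^2*|\varphi|^2$ and $|\widehat g|^2*|\varphi|^2$. Hence $g$ and $\widehat g$ have energy at most $C\epsilon$ outside $[-2\Delta,2\Delta]$.

Choose $[x_-,x_+]$ so that $g$ has energy exactly $\epsilon^{1/5}$ on each side of it. Choose $[\omega_-,\omega_+]$ in the same way for $\widehat g$. Both intervals lie in $[-2\Delta,2\Delta]$. Call their lengths $w_1$ and $w_2$. Nazarov's inequality [8] states that
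$$\|g\|^2\le Ce^{C|I||J|}\big(\|g1_{I^c}\|^2+\|\widehat g1_{J^c}\|^2\big)$$
for sets $I,J$ of finite measure. It gives $w_1w_2\ge cL$, and so $w=w_1+w_2\ge c\sqrt L$. Put $d=w/8\le\Delta$ and $\Delta'=2\Delta+n_L/d\le C\sqrt L$.

Let $\psi$ be the cutoff (4) for $I_0=[x_+,2\Delta]$, and let $f=\psi g$. Then
$$\|f\|\le1,\qquad\langle f,g\rangle\ge\epsilon^{1/5}-C\epsilon,\qquad\|\widehat f1_{|\omega|>\Delta'}\|\le C\sqrt\epsilon.$$
Suppose that $\square_R(z)$ contains $[x_+-d,2\Delta+d]\times[-\Delta',\Delta']$. If $z\notin Z$, then (5) gives $|\langle f,g\rangle|\le C\epsilon^{1/4}$, which is false for small $\epsilon$. Thus $z\in Z$.

The same argument applies to $I_0=[-2\Delta,x_-]$. Both resulting ranges of $z_1$ contain zero, so $Z$ contains the rectangle
$$[x_-+d-R/2,\ x_+-d+R/2]\times[\Delta'-R/2,\ R/2-\Delta'].$$
Condition (5) is symmetric in time and frequency, so $Z$ also contains the corresponding rectangle with the two roles exchanged. These rectangles meet within a square of side $R-2\Delta'$. Therefore
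$$s\ge|Z|\ge(R-2\Delta')(2R+w-4d)-(R-2\Delta')^2=D-4\Delta'^2+\tfrac12(R-2\Delta')w.$$
For $D\ge CL$ with $C$ large, the right side is at least $D+c\sqrt{DL}$. ∎
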